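\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Man}{\mathrm{Man}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Mid}{\mathrm{Mid}}
\newcommand{\Bot}{\mathrm{Bot}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Threshold for Repairing Almost Strategyproof\\ Election Systems with Three Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider elections with three objects of equal cost, in which each of $n$ voters approves one object and one object wins. Here strategyproofness is equivalent to the Constrained Change Property of Cohen, Cordeiro, Dardilhac and Glaser. We ask whether a rule that rarely violates this property must be close to a strategyproof rule, when all $3^n$ profiles count equally.

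The answer changes at $\gamma=3/2^{2/3}\approx 1.89$. For every fixed $\beta<\gamma$, a rule with at most $\beta^n$ manipulable profiles can be made strategyproof by changing an exponentially small fraction of its outcomes. In contrast, we construct a unanimous rule with at most $\gamma^{n+o(n)}$ manipulable profiles that differs from every strategyproof rule on an inverse polynomial fraction of the profiles.

Hence the polynomial relation between manipulability and distance to strategyproofness, known for ranked ballots and for two objects, fails for these elections. Our rule is not anonymous. We prove that the relation does hold for anonymous rules in this setting, which include score voting.
\end{abstract}

\section{Introduction}

A central task of social choice theory is to design elections in which voters have no reason to lie. With ranked ballots, the Gibbard--Satterthwaite theorem~\cite{Gib,Sat} leaves almost no room for this. Participatory Budgeting offers more. When projects have equal costs and each voter wants as many of her approved projects as possible, knapsack voting is strategyproof~\cite{Goel}, and so are many other rules.

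Cohen, Cordeiro, Dardilhac and Glaser~\cite{CCDG} explain this by a local condition, the \emph{Constrained Change Property} (CCP), which limits the effect of exchanging one object in one ballot. They prove that CCP implies strategyproofness. For their class of \emph{score voting} rules, they propose to repair a manipulable rule by passing to the closest strategyproof one. They name the quantification of strategyproofness as a direction for future work.

In this work we ask how far the local criterion and the repair can be taken together. Suppose that a rule satisfies CCP at almost every profile. Must it agree with a strategyproof rule at almost every profile, with comparable error? We study the first case beyond a yes/no vote: three objects, one approved object per voter, and one winner. All profiles count equally, and the distance between two rules is the fraction of profiles on which they disagree. Put
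\[
\gamma=3/2^{2/3}\approx 1.89 .
\]

Our first contribution is a repair procedure for arbitrary rules in this setting. If at most $\beta^n$ profiles are manipulable, for a fixed $\beta<\gamma$, it changes an exponentially small fraction of the outcomes (Theorem~\ref{thm:repair}). It also shows that an anonymous rule at distance $\varepsilon$ from strategyproofness is manipulable on a fraction of the profiles that is at least polynomial in $\varepsilon/n$ (Proposition~\ref{prop:anon}).

Our second and main contribution shows that no procedure can improve the constant $\gamma$. We construct a unanimous, non-anonymous rule with at most $\gamma^{n+o(n)}$ manipulable profiles whose distance to every strategyproof rule is at least $n^{-C}$, for an absolute constant $C$ (Theorem~\ref{thm:main}). An audit that draws random profiles and checks CCP for every change of one ballot needs $2^{(2/3-o(1))n}$ samples to find a defect in this rule. Yet polynomially many samples tell it apart from any given strategyproof rule.

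Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:repair} gives the repair procedure and Section~\ref{sec:example} the construction. Three technical lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

Goel et al.~\cite{Goel} introduced knapsack voting and proved it strategyproof. Cohen et al.~\cite{CCDG} generalized it, for equal costs, to score voting, where the vector of vote counts is multiplied by a matrix before the winners are chosen. Their repair minimizes the Frobenius distance between matrices. We measure distance on outcomes, which makes sense for all rules.

The fraction of manipulable profiles was studied by Nitzan~\cite{Nit} and Kelly~\cite{Kel}; Berker et al.~\cite{Ber} discuss it along with more recent measures. For ranked ballots, Friedgut, Kalai, Keller and Nisan~\cite{FKKN} conjectured that it is at least polynomial in the distance to the strategyproof rules, and proved a bound of this kind for three alternatives. Isaksson, Kindler and Mossel~\cite{IKM} treated neutral rules. Mossel and R\'acz~\cite{MR} proved the conjecture: with $m\ge3$ alternatives, distance $\varepsilon$ forces a fraction at least $\varepsilon^{15}/(10^{39}n^{67}m^{166})$ of manipulable profiles.

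With two objects, the strategyproof rules are the monotone Boolean functions. Goldreich et al.~\cite{GGLRS} showed that a function at distance $\varepsilon$ from monotone violates a fraction at least $\varepsilon/n$ of the edges of the cube. The fraction of manipulable profiles is then at least $\varepsilon/n$ too. Theorem~\ref{thm:main} shows that neither this result nor that of~\cite{MR} has a counterpart for single approvals on three objects. We know of no earlier superpolynomial separation for these ballots.

Similar questions arise for approximate polymorphisms. Alekseev and Filmus~\cite{AF} prove closeness to an exact solution when a different function may be used in each position of a constraint. Chase et al.~\cite{CFMMS} show that one function may not suffice when the positions have different input distributions. In our problem there is one function and one distribution.

The proof of Lemma~\ref{lem:code} follows the second moment argument of the leftover hash lemma~\cite{ILL}.

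\section{Preliminaries for elections with three objects}\label{sec:prelim}

We use the unitary approval model of~\cite{CCDG}, in which ballots and winning sets have $W$ objects. The set of objects is $\Ob=\{a,b,c\}$, and $W=1$. Our results also cover $W=2$, since a pair of objects can be represented by the object it omits.

A \emph{profile} is a word $x\in\Ob^n$, and $S_q(x)=\{i:x_i=q\}$ is the set of supporters of $q$. A \emph{rule} is a map $f:\Ob^n\to\Ob$. A voter has utility $1$ if her object wins and $0$ otherwise. A rule is \emph{unanimous} if $f(q,\dots,q)=q$ for all $q$. It is \emph{anonymous} if it depends only on the numbers $|S_q(x)|$, as score voting does.

\begin{definition}
A profile $x$ is \emph{manipulable} if there are a voter $i$ and a profile $x'$, differing from $x$ only at $i$, with $f(x')=x_i\ne f(x)$. The set of manipulable profiles is $\Man(f)$, and $f$ is \emph{strategyproof} if this set is empty. We put
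\[
\dist(f)=\min_{g\text{ strategyproof}}3^{-n}\,|\{x:f(x)\ne g(x)\}| .
\]
\end{definition}

Thus a rule is strategyproof exactly when the winner remains the winner after any voters switch to it.

CCP asks that, when a voter switches from $p$ to $r$, the winner is unchanged, or the old winner is $p$, or the new winner is $r$. If all three fail, the two winners cannot both be the third object, so the old winner is $r$ or the new winner is $p$. A violation of CCP is therefore a successful manipulation in one of the two directions, and the converse is immediate. Up to a factor $O(n)$, $|\Man(f)|$ counts the violations of CCP.

We use rankings of the objects as a tool in the proofs; voters do not report them. A \emph{ranking} $\sigma=(p,q,r)$ has a top $p$, a middle $q$ and a bottom $r$. Its \emph{opposite} is $\bar\sigma=(r,q,p)$. We write $y\preceq_\sigma x$ if every $y_i$ equals $x_i$ or lies below it in $\sigma$. Equivalently, $S_p(y)\subseteq S_p(x)$ and $S_r(x)\subseteq S_r(y)$.

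\begin{definition}
Let $f$ be defined on some of the profiles. A \emph{conflict} of $f$ is a triple $(x,y,\sigma)$ such that $y\preceq_\sigma x$, $f(x)$ is the bottom of $\sigma$, and $f(y)$ is the top of $\sigma$.
\end{definition}

If $(x,y,\sigma)$ is a conflict, then so is $(y,x,\bar\sigma)$.

\begin{lemma}\label{lem:conflict}
A strategyproof rule has no conflict.
\end{lemma}

\begin{proof}
Let $(x,y,(p,q,r))$ be a conflict. Obtain $x'$ from $x$ by switching the voters of $S_r(y)$ to $r$. Then $f(x')=r$. Wherever $x'$ and $y$ differ, $x'_i=p$. So $x'$ is obtained from $y$ by switches to $p$, and $f(x')=p$, a contradiction.
\end{proof}

We also need a counting estimate. Whenever the counts $\ell/3+t_q$, $q\in\Ob$, are nonnegative integers with sum $\ell$, the fraction of words in $\Ob^\ell$ with these counts is at least
\begin{equation}\label{eq:types}
(\ell+1)^{-3}\exp\Bigl(-\frac3\ell\sum_q t_q^2\Bigr).
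\end{equation}
This is the bound $(\ell+1)^{-3}e^{-\ell\cdot\mathrm{KL}}$ for a type class~\cite[Theorem 11.1.4]{CT}, combined with $\mathrm{KL}\le\chi^2$.

\section{Repairing rules with few manipulable profiles}\label{sec:repair}

Table~\ref{tab:results} compares our bounds with the known ones. This section proves the positive results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Ballots and rules & Fraction of manipulable profiles at distance $\varepsilon$\\
\hline\hline
rankings of $m\ge 3$ objects & at least $\mathrm{poly}(\varepsilon/(nm))$ \cite{MR}\\
\hline
two objects & at least $\varepsilon/n$ \cite{GGLRS}\\
\hline
one of three objects, anonymous rules & at least $(\varepsilon/6)^9/(n+1)^3$ (Proposition~\ref{prop:anon})\\
\hline
one of three objects, all rules & minimum $2^{-(2/3+o(1))n}$ over $\varepsilon\ge n^{-C}$ (Theorems~\ref{thm:repair}, \ref{thm:main})\\
\hline
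\end{tabular}
\caption{Manipulability and distance to strategyproofness, with one winner. The constant $C$ is that of Theorem~\ref{thm:main}.}\label{tab:results}
\end{table}

Given $t>0$, call a profile \emph{central} if every object has at most $n/3+t$ votes. By Hoeffding's inequality, the fraction of profiles that are not central is at most $3e^{-2t^2/n}$.

\begin{lemma}\label{lem:repair}
For every rule $f$ there is a strategyproof rule $g$ with the following property. If $x$ is central and $g(x)\ne f(x)$, then $S_a(y)\subseteq S_a(x)$ for some central $y\in\Man(f)$.
\end{lemma}

\begin{proof}
Say that $q$ \emph{claims} $x$ if $|S_q(x)|>n/3+t$. In addition, let $a$ claim $x$ if $S_a(y)\subseteq S_a(x)$ for some central $y\in\Man(f)$. Every manipulable profile is claimed. Let $g(x)$ be the alphabetically first object that claims $x$, or $f(x)$ if there is none.

Let $g(x)=q$, and obtain $x'$ by switching one voter to $q$. The object $q$ cannot lose a claim and no other object can gain one. So $g(x')=q$ if $x'$ is claimed. Otherwise neither profile is claimed. Then $f(x)=q$ and $x'\notin\Man(f)$, which gives $g(x')=f(x')=q$.
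\end{proof}

\begin{theorem}\label{thm:repair}
For every $0<\beta<\gamma$ there is $\eta>0$ such that every rule $f:\Ob^n\to\Ob$ with $|\Man(f)|\le\beta^n$ satisfies $\dist(f)\le4e^{-\eta n}$.
\end{theorem}

\begin{proof}
Take $t=\tau n$ with $0<\tau\le1/6$, and let $H$ be the binary entropy function. A central profile $y$ has $|S_a(y)|\ge n/3-2t$. A central $x$ with $S_a(x)\supseteq S_a(y)$ is specified by at most $3t$ further supporters of $a$, and by a choice between $b$ and $c$ for at most $2n/3+2t$ voters. Lemma~\ref{lem:repair} gives
\[
\dist(f)\le3e^{-2\tau^2n}+\Bigl(\frac\beta\gamma\,2^{H(3\tau)+2\tau}\Bigr)^n .
\]
For small $\tau$, the quantity in parentheses is less than $1$.
\end{proof}

\begin{proposition}\label{prop:anon}
If $f:\Ob^n\to\Ob$ is anonymous and $\dist(f)=\varepsilon>0$, then $3^{-n}|\Man(f)|\ge(\varepsilon/6)^9/(n+1)^3$.
\end{proposition}

\begin{proof}
Choose $t$ with $3e^{-2t^2/n}=\varepsilon/2$. By Lemma~\ref{lem:repair}, some central profile is manipulable. So are all profiles with the same counts $n/3+t_q$. Since $t_q\le t$ and $\sum_q t_q=0$, we have $\sum_qt_q^2\le6t^2$. Now apply~\eqref{eq:types}, using $e^{-18t^2/n}=(\varepsilon/6)^9$.
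\end{proof}

\section{A rule that resists repair}\label{sec:example}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for all large $n$, some unanimous rule $f:\Ob^n\to\Ob$ satisfies
\[
|\Man(f)|\le\gamma^{\,n+Cn/\log n}\qquad\text{and}\qquad\dist(f)\ge n^{-C}.
\]
\end{theorem}

The idea is to iterate Lemma~\ref{lem:conflict}. Suppose that a strategyproof rule $g$ does not elect the top of a given ranking. One exchange of adjacent objects then gives a ranking with the winner of $g$ at the bottom. If we move ballots downward in this new ranking, $g$ cannot elect its top either. In this way $g$ determines a walk on rankings, along which we may keep changing ballots.

We build $f$ so that it does elect the top at the end of every such walk. It will be manipulable only next to the profiles where walks start. There are about $\gamma^n$ of these, but the walks spread them over an inverse polynomial fraction of all profiles. Throughout, $n$ is large.

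\subsection{Extending a partial rule}

The following lemma lets us define $f$ on a small set of profiles only.

\begin{lemma}\label{lem:extend}
For each object $q$, let $\lambda_q:\Ob^n\to\{0,1,2\}$ be a \emph{level} function such that $S_q(x)\subseteq S_q(y)$ implies $\lambda_q(x)\le\lambda_q(y)$. Let $P$ be the set of profiles at which all three levels equal $1$. Let $Z\subseteq P$, and let $f_0:P\setminus Z\to\Ob$ have no conflict. Then $f_0$ extends to a rule $f$ that always elects an object of maximum level and has $|\Man(f)|\le(2n+1)|Z|$.
\end{lemma}

\begin{proof}
Call $x$ a \emph{$\{p,r\}$-tie} if $p$ and $r$ have level $1$ and the third object $q$ has level $0$. Name the objects so that $p$ precedes $r$ alphabetically, and let $\sigma=(p,q,r)$. At such a tie, put $f(x)=p$ if some $y\in P\setminus Z$ satisfies $y\preceq_\sigma x$ and $f_0(y)=p$. Put $f(x)=r$ otherwise. At every other profile outside $P\setminus Z$, elect the alphabetically first object of maximum level.

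Let $x,x'\notin Z$, where $x'$ is obtained from $x$ by switching one voter to $\alpha=f(x)$. It suffices to prove $f(x')=\alpha$, since every manipulable profile is then within one switch of $Z$. Suppose $\alpha'=f(x')\ne\alpha$. Then
\[
\lambda_\alpha(x)\le\lambda_\alpha(x')\le\lambda_{\alpha'}(x')\le\lambda_{\alpha'}(x)\le\lambda_\alpha(x).
\]
So $\alpha$ and $\alpha'$ have the same maximum level at both profiles. If this level is $0$ or $2$, each of them precedes the other alphabetically, which is absurd.

Hence each of $x,x'$ lies in $P\setminus Z$ or is an $\{\alpha,\alpha'\}$-tie. Write $\{\alpha,\alpha'\}=\{p,r\}$ and define $\sigma$ as above. Let $x^p$ and $x^r$ be the profiles among $x,x'$ with winners $p$ and $r$. Whether $\alpha=p$ or $\alpha=r$, we have $x^p\preceq_\sigma x^r$. There is $y\in P\setminus Z$ with $f_0(y)=p$ and $y\preceq_\sigma x^p$, possibly $x^p$ itself. Thus $y\preceq_\sigma x^r$. If $x^r$ is a tie, this gives $f(x^r)=p$. Otherwise $(x^r,y,\sigma)$ is a conflict of $f_0$. Both are contradictions.
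\end{proof}

\subsection{A graph of rankings}

There are two \emph{moves} on rankings. The \emph{upper} move exchanges the top and the middle. The \emph{lower} move exchanges the middle and the bottom. We write $\mu\sigma$ for the result of applying the move $\mu$ to $\sigma$.

Let $d=1+\lceil\log_2n\rceil$. We define a directed graph with arc set $E$. Its \emph{states} are a root $o$ and all triples (layer, ranking, move). There are four kinds of layers:
\begin{itemize}
\item the \emph{selection} layers $1,\dots,d$;
\item the \emph{test} layers $\mathsf T_\omega$, for $\omega\in\F_3$;
\item the \emph{held} layers $\mathsf H_i$, for $i\in\mathbb Z/3\mathbb Z$;
\item the \emph{free} layers $\mathsf F_i$, for $i\in\mathbb Z/3\mathbb Z$.
\end{itemize}
The root has an arc to $(1,\sigma,\text{upper})$ for each $\sigma\in\{(a,b,c),(b,c,a),(c,a,b)\}$. A state with layer $\ell$ and ranking $\sigma$ has, for each move $\mu$, an arc to $(\ell',\mu\sigma,\mu)$, where $\ell'$ is as follows.
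\[
\begin{array}{c|ccccc}
\ell& \ell<d & d & \mathsf T_\omega & \mathsf H_i & \mathsf F_i\\\hline
\ell'\text{ for the upper move}& \ell+1 & \text{each test layer} & \mathsf H_0 & \mathsf H_{i+1} & \mathsf F_{i+1}\\
\ell'\text{ for the lower move}& \ell+1 & \text{each test layer} & \mathsf H_0 & \mathsf F_{i+1} & \mathsf F_{i+1}
\end{array}
\]
States in held or free layers are \emph{deep}, and so are the arcs whose tail is deep. There are $144$ deep arcs and $O(\log n)$ others. The \emph{capacity} $\kappa_e$ is $\lceil n/\log_2 n\rceil$ if $e$ is deep and $1$ otherwise.

For an object $q$, let $\Top_q$, $\Mid_q$ and $\Bot_q$ be the sets of states whose ranking has $q$ at the top, middle and bottom. We add the root to all three sets $\Mid_q$. The following properties are immediate from the definition.
\begin{itemize}
\item[(G1)] No arc joins $\Top_q$ and $\Bot_q$.
\item[(G2)] If a state has move ``upper'' and top $q$, or move ``lower'' and bottom $q$, then all arcs into it come from $\Mid_q$. We call it an \emph{entry} of $\Top_q$ or of $\Bot_q$, respectively.
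\item[(G3)] There is no directed cycle of length $2$.
\item[(G4)] No arc joins states with equal or opposite rankings. No state has two successors with opposite rankings.
\end{itemize}

For $u\in\mathbb N^E$ and a state $s$, define the excess
\[
\partial u(s)=\mathbf 1[s=o]+\sum_{e\text{ into }s}u_e-\sum_{e\text{ out of }s}u_e ,
\]
and extend it additively to sets of states. The total excess is $1$.

\begin{definition}
A \emph{route} is a vector $u\in\mathbb N^E$ with $u_e\le\kappa_e$ for all $e$ and $\partial u\ge0$. It \emph{ends} at the unique state of excess $1$. It is \emph{shallow} if this state is not deep.
\end{definition}

By flow decomposition, a route is the sum of a path from $o$ to its end and of some cycles. Cycles use only deep arcs. Hence the non-deep arcs used by a route form a path from $o$, which we call its \emph{stem}.

For $u,u'\in\mathbb N^E$, write $u\le_qu'$ if, for every arc $e$,
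\[
u_e\ge u'_e,\qquad u_e=u'_e,\qquad\text{or}\qquad u_e\le u'_e,
\]
according as the head of $e$ lies in $\Top_q$, $\Mid_q$ or $\Bot_q$. Let $1_e$ be the unit vector of the arc $e$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:closure}
Let $w\in\mathbb N^E$. If for each object $q$ there are routes $u,u'$ with $u\le_qw\le_qu'$, then $w$ is a route.
\end{lemma}

\begin{lemma}\label{lem:adjacent}
Let $\sigma=(p,q,r)$, and let $u\ne u'$ be routes with $u'\le_pu$ and $u\le_ru'$. Then $u'=u+1_e$ for an arc $e$ whose head has ranking $\sigma$, or $u=u'+1_e$ for an arc $e$ whose head has ranking $\bar\sigma$.
\end{lemma}

\subsection{Definition of the rule}

\paragraph{Control voters.} Each arc $e$ receives two groups $U_e$ and $L_e$ of $3\kappa_e$ voters each. A profile \emph{encodes} $w\in\mathbb N^E$ if, for every arc $e$ whose head has ranking $(p,q,r)$, the numbers of votes for $p,q,r$ are
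\[
(\kappa_e-w_e,\ \kappa_e+w_e,\ \kappa_e)\ \text{ in }U_e,\qquad
(\kappa_e,\ \kappa_e-w_e,\ \kappa_e+w_e)\ \text{ in }L_e .
\]
Let $v_q(x)$ be the vector that lists the number of votes for $q$ in each group. Let $v_q(w)$ be its value at the profiles that encode $w$. The encoding is chosen so that
\begin{equation}\label{eq:view}
v_q(u)\le v_q(u')\text{ coordinatewise}\iff u\le_qu'.
\end{equation}

\paragraph{Data voters.} The groups contain $O(n/\log n)$ voters. We ignore at most two of the other voters, and the rest form a set $D$ of $3h$ \emph{data voters}. The restriction of a profile to $D$ is its \emph{data}. A word $z\in\Ob^D$ is \emph{balanced} if each object has exactly $h$ votes.

Let $k=\lfloor h\log_34\rfloor$. We use vectors $A_1,\dots,A_k\in\F_3^D$, each with coordinate sum $0$. For $S\subseteq D$ put $A_j(S)=\sum_{i\in S}A_{j,i}$. The word $z$ \emph{passes check $j$} if the three values $A_j(S_q(z))$ are equal. They add up to $0$ in $\F_3$, so it is enough that two of them are equal. Let $\mathcal C$ be the set of balanced words that pass all checks.

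Let $K=\lceil\sqrt n\rceil$. A family $N=(N_{pr})_{p\ne r}$ of integers in $\{0,\dots,K\}$ is \emph{complete} if $|N_{pr}-N_{rp}|\le1$ for all pairs and $N_{pr}=N_{rp}=K$ for some pair. Applying \emph{$N$-noise} to a word means that, independently, each vote for $p$ becomes a vote for $r\ne p$ with probability $N_{pr}/(2K)$. For a random variable $Y$, let $\cp(Y)=\sum_y\Pr[Y=y]^2$. We fix the checks by the following lemma, proved in the appendix.

\begin{lemma}\label{lem:code}
The vectors $A_j$ can be chosen so that $0<|\mathcal C|\le6\gamma^{3h}$ and the following holds. For every complete $N$, the word $Y$ obtained by applying $N$-noise to a uniform element of $\mathcal C$ satisfies $\cp(Y)\le n^{O(1)}3^{-3h}$.
\end{lemma}

Fix a surjection from the sequences of $d-1$ moves onto the $k$ checks. If the stem of a route $u$ reaches layer $d$, its moves between layers $1$ and $d$ thus select a check $j(u)$.

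\paragraph{Levels.} Let $u$ be a shallow route. A set $S\subseteq D$ is \emph{excessive} for $(q,u)$ if
\begin{itemize}
\item $|S|>h$; or
\item $|S|=h$, the route $u$ ends in a layer $\mathsf T_\omega$ at a state outside $\Top_q$, and $A_{j(u)}(S)\ne\omega$.
\end{itemize}
For a profile $x$ with data $z$, put $\lambda_q(x)=2$ in each of these cases:
\begin{itemize}
\item[(L1)] no route $u$ satisfies $v_q(x)\le v_q(u)$;
\item[(L2)] some shallow route $u$ satisfies $v_q(u)\le v_q(x)$, and $S_q(z)$ is excessive for $(q,u)$.
\end{itemize}
Otherwise put $\lambda_q(x)=1$ if $v_q(u)\le v_q(x)$ for some route $u$, and $\lambda_q(x)=0$ if not. Supersets of excessive sets are excessive, so these levels satisfy the hypothesis of Lemma~\ref{lem:extend}. Let $P$ be as in that lemma.

\begin{lemma}\label{lem:P}
Every $x\in P$ encodes a route $u$. If $u$ is shallow, the data of $x$ is balanced. If $u$ ends in a test layer, the data also passes check $j(u)$.
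\end{lemma}

\begin{proof}
For each $q$ there are routes $u^q,\hat u^q$ with $v_q(u^q)\le v_q(x)\le v_q(\hat u^q)$. Let $e$ be an arc whose head has ranking $(p,q,r)$. By~\eqref{eq:view}, $u^q_e=\hat u^q_e$; call this number $w_e$. Then $q$ has $\kappa_e+w_e$ votes in $U_e$ and $\kappa_e-w_e$ votes in $L_e$. The bounds for $r$ and $p$ show that $r$ has $\kappa_e$ votes in $U_e$ and $p$ has $\kappa_e$ votes in $L_e$. So $x$ encodes $w$, which is a route $u$ by~\eqref{eq:view} and Lemma~\ref{lem:closure}.

If $u$ is shallow, the failure of (L2) shows that each object has at most $h$ data votes, and hence exactly $h$. If $u$ ends in $\mathsf T_\omega$, it also shows that $A_{j(u)}$ takes the value $\omega$ on the data supporters of both objects below the top.
\end{proof}

\paragraph{Winners on $P$.} Let $Z$ consist of the profiles in $P$ whose route ends at the root and whose data lies in $\mathcal C$.

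Consider $x\in P\setminus Z$, with route $u$ and data $z$. Call the pair $(u,z)$ \emph{spoiled} if $u$ ends in a selection layer and the moves of its stem begin some sequence of $d-1$ moves that selects a check failed by $z$. If $u$ does not end at the root, let $\pi$ be the ranking at its end. We define $f_0(x)$ as a function of $(u,z)$.
\begin{enumerate}
\item If $u$ ends at the root, $f_0(x)=a$.
\item If $(u,z)$ is spoiled, fix a next move $\mu$ after which the pair is still spoiled, or any move $\mu$ if $u$ ends in layer $d$. Let $f_0(x)$ be the bottom of $\mu\pi$. This is never the top of $\pi$.
\item In all other cases, $f_0(x)$ is the top of $\pi$.
\end{enumerate}

\begin{proposition}
The partial rule $f_0$ has no conflict.
\end{proposition}

\begin{proof}
Let $(x,y,\sigma)$ be a conflict, with $\sigma=(p,q,r)$. Let $(u,z)$ and $(u',z')$ be the routes and data of $x$ and $y$. By~\eqref{eq:view}, $u'\le_pu$ and $u\le_ru'$. If both routes are shallow, then $z$ and $z'$ are balanced and $z'\preceq_\sigma z$, so $z'=z$. On routes that are not shallow, $f_0$ ignores the data. Since $f_0(x)\ne f_0(y)$, it follows that $u\ne u'$.

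By Lemma~\ref{lem:adjacent}, after replacing the conflict by $(y,x,\bar\sigma)$ if necessary, $u'=u+1_e$ and the head of $e$ has ranking $\sigma$. Then $u$ ends at the tail of $e$ and $u'$ at its head. By (G1) the tail is not in $\Top_r$. As $f_0(x)=r$, the profile $x$ falls under case 1 or 2. So both routes are shallow and $z'=z$. There are three possibilities.
\begin{itemize}
\item The route $u$ ends at the root. Then $z$ is balanced and not in $\mathcal C$, so it fails some check. Hence $(u',z)$ is spoiled.
\item The route $u$ ends in a layer $\ell<d$. The two moves lead to different bottoms, so $e$ makes the move fixed in case 2. Hence $(u',z)$ is spoiled.
\item The route $u$ ends in layer $d$. Then $z$ fails check $j(u)=j(u')$, contrary to Lemma~\ref{lem:P} for $y$.
\end{itemize}
In the first two cases $f_0(y)$ is not the top of $\sigma$, which is again a contradiction.
\end{proof}

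Let $f$ be the extension of $f_0$ given by Lemma~\ref{lem:extend}. Then
\[
|\Man(f)|\le(2n+1)\,3^{n-3h}\,|\mathcal C|\le\gamma^{\,n+O(n/\log n)}.
\]
If all voters choose $q$, then (L1) holds for $q$, while neither (L1) nor (L2) holds for another object. So $f$ is unanimous. It remains to bound $\dist(f)$.

\subsection{Distance to the closest strategyproof rule}

Fix a strategyproof rule $g$. We first attach a random profile $X(u)$ to every route $u$, using the same random choices for all routes.

Start from a profile whose data $z$ is uniform in $\mathcal C$. Its other ballots are chosen independently of $z$, uniformly subject to encoding the route $0$. Order each control group uniformly at random. For each data voter $i$, draw a uniform target $\tau_i\in\Ob\setminus\{z_i\}$ and a uniform time $\theta_i\in\{1,\dots,K\}$, all independently.

Let $N_{pr}(u)$ be the sum of $u_e$ over the deep arcs $e$ whose move lifts $p$ above $r$. The profile $X(u)$ is obtained from the starting profile as follows.
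\begin{itemize}
\item Let the head of $e$ have ranking $(p,q,r)$. The first $u_e$ supporters of $p$ in $U_e$ switch to $q$. The first $u_e$ supporters of $q$ in $L_e$ switch to $r$.
\item A data voter $i$ switches to $\tau_i$ if $\theta_i\le N_{z_i\tau_i}(u)$.
\end{itemize}
Then $X(u)$ encodes $u$. Moreover, if $u$ and $u+1_e$ are routes and the head of $e$ has ranking $\sigma$, then
\begin{equation}\label{eq:down}
X(u+1_e)\preceq_\sigma X(u).
\end{equation}

We now follow a walk from the root, and let $u$ count the traversals of each arc so far. At each step, take an arc whose head has $g(X(u))$ at the bottom. This is possible at the root. After each step, \eqref{eq:down} and Lemma~\ref{lem:conflict} show that
\begin{equation}\label{eq:invariant}
g(X(u))\text{ is not the top of the current ranking},
\end{equation}
so one of the two moves is again suitable. When leaving layer $d$, enter the layer $\mathsf T_\omega$ for which $\omega$ is the common value of the sums $A_{j(u)}(S_q(z))$. Stop as soon as some pair of objects has been exchanged $2K$ times along deep arcs.

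The walk traverses deep arcs at most $6K$ times, so it respects the capacities. The exchanges of a given pair alternate in direction, so $N(u)$ is complete for the final route $u$.

\begin{lemma}\label{lem:final}
The final route $u$ satisfies $f(X(u))\ne g(X(u))$.
\end{lemma}

\begin{proof}
We show that $X(u)\in P$. Since $u$ ends at a deep state, $f$ then elects the top of the final ranking, and~\eqref{eq:invariant} concludes. As $X(u)$ encodes a route, we only need to exclude (L2). Let $q$ be an object and $\tilde u$ a shallow route with $\tilde u\le_qu$.

The route $\tilde u$ vanishes on the arc by which the walk enters the deep states. So the head of that arc lies in $\Bot_q$, and $q$ stays at the bottom while the walk remains in the held layers. If the walk went on to the free layers, it would do so by a lower move, along an arc with head in $\Mid_q$. But $\tilde u$ vanishes on that arc too, because no arc leaves the free layers and $\tilde u$ does not end there. This contradicts $\tilde u\le_qu$. Hence no deep arc of the walk moves $q$. The data supporters of $q$ in $X(u)$ are therefore still $S_q(z)$, a set of size $h$.

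This set can be excessive only if $\tilde u$ ends in a layer $\mathsf T_\omega$ outside $\Top_q$. In that case, we claim that the walk uses the whole stem of $\tilde u$. Otherwise, let $e$ be the last arc of this stem with $u_e=0$, and let $s$ be its head. Since $\tilde u_e>u_e$, we have $s\in\Top_q$, so $\tilde u$ does not end at $s$. The next arc of the stem is used by the walk, which therefore enters $s$ by an arc $e'\ne e$. Then $\tilde u_{e'}=0<u_{e'}$, which is impossible for an arc with head in $\Top_q$.

So $j(\tilde u)=j(u)$, and $\omega$ is the value chosen by the walk. Thus $A_{j(\tilde u)}(S_q(z))=\omega$, and the set is not excessive.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
The walk depends on $g$ and on the random choices, but there are few possible final routes. Let $\mathcal R$ be the set of routes $u$ with total value at most $6K$ on the deep arcs and with $N(u)$ complete. Then
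\[
|\mathcal R|\le2^{O(\log n)}(6K+1)^{144}=n^{O(1)}.
\]

Fix $u\in\mathcal R$ in advance. By symmetry, the ballots of $X(u)$ outside $D$ are uniform among those that encode $u$. These form a fraction at least $n^{-O(1)}$ of all $3^{n-3h}$ possibilities. Indeed, the groups of non-deep arcs contain $O(\log n)$ voters. For each of the $288$ other groups, \eqref{eq:types} gives a fraction at least $n^{-3}\exp(-72K^2/\kappa_e)=n^{-O(1)}$.

The data of $X(u)$ is independent of the other ballots, and is obtained from $z$ by $N(u)$-noise. By Lemma~\ref{lem:code}, $\cp(X(u))\le n^{O(1)}3^{-n}$.

Let $\mathcal E$ be the set of profiles where $f$ and $g$ differ. By Lemma~\ref{lem:final}, for every outcome of the random choices, some $u\in\mathcal R$ has $X(u)\in\mathcal E$. The union bound and the Cauchy--Schwarz inequality give
\[
1\le\sum_{u\in\mathcal R}\Pr[X(u)\in\mathcal E]
\le\sum_{u\in\mathcal R}\sqrt{|\mathcal E|\,\cp(X(u))}
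\le n^{O(1)}\sqrt{3^{-n}|\mathcal E|}.
\]
Hence $3^{-n}|\mathcal E|\ge n^{-O(1)}$, with constants that do not depend on $g$.
\end{proof}

\section{Conclusion and perspectives}

For three objects of equal cost, we determined the exponential order of the number of violations of CCP that can always be repaired cheaply. With $\beta^n$ manipulable profiles and $\beta<3/2^{2/3}$, an exponentially small repair exists. For every larger $\beta$, an inverse polynomial fraction of the outcomes may have to change. Anonymous rules, and score voting in particular, do not show this behavior.

Several questions remain. The exponent $C$ in Theorem~\ref{thm:main} is large, and we have not tried to reduce it. We do not know whether a rule at \emph{constant} distance from strategyproofness can have an exponentially small fraction of manipulable profiles. It would also be interesting to find the threshold for $m>3$ objects and a general budget $W$.

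\appendix

\section{Appendix: omitted proofs}

\subsection{Proofs about routes}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Each $w_e$ equals the value of a route on $e$: use the middle object of the head of $e$. So $w$ respects the capacities, and we must prove $\partial w\ge0$.

For each $q$, fix routes $u\le_qw\le_qu'$. Call $\Top_q$ and $\Bot_q$ the two \emph{sides} of $q$. For a side $R$, put $(u_R^-,u_R^+)=(u,u')$ if $R=\Bot_q$, and $(u_R^-,u_R^+)=(u',u)$ if $R=\Top_q$. Then $u_R^-\le w\le u_R^+$ on the arcs with head in $R$. The three vectors agree on the arcs with head in $\Mid_q$, and the inequalities are reversed on the arcs with head in the other side of $q$.

Let $I(R)$ be the set of arcs from $\Mid_q$ to $R$. By (G1),
\[
\partial w(R)-\partial u_R^-(R)=\sum_{e\in I(R)}\bigl(w_e-u^-_{R,e}\bigr),\qquad
\partial u_R^+(R)-\partial w(R)=\sum_{e\in I(R)}\bigl(u^+_{R,e}-w_e\bigr).
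\]
All summands are nonnegative, so $\partial w(R)\in\{0,1\}$. Call $e\in I(R)$ a \emph{surplus arc} of $R$ if $w_e>u^-_{R,e}$. We record three facts.

\begin{enumerate}
\item[(i)] \emph{A side $R$ has at most one surplus arc. If it has one, then $\partial w(R)=1$ and $\partial u_R^-(R)=0$.}

This follows from the first identity.

\item[(ii)] \emph{If $s$ is an entry of $R$ and $\partial w(s)>0$, then $\partial w(R)=1$, and any surplus arc of $R$ has head $s$.}

If $\partial u_R^-(R)=1$, then $\partial w(R)=1$ and there is no surplus arc. Otherwise $\partial w(s)>0=\partial u_R^-(s)$. Since $w\ge u_R^-$ on the arcs out of $s$, some arc into $s$ is a surplus arc, and (i) applies.

\item[(iii)] \emph{If $s\in\Mid_q$ and $\partial w(s)<0$, then each side $R$ of $q$ has a surplus arc with tail $s$.}

We have $\partial w(s)<\partial u_R^-(s)$, and the two vectors agree on the arcs into $s$. So $w>u_R^-$ on some arc out of $s$, whose head must lie in $R$.
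\end{enumerate}

Suppose that $\partial w(o)<0$. By (iii), applied to all three objects, $w$ is positive on all three arcs out of the root. Two of these have heads in $\Mid_a\cup\Bot_a$. So the route $u^+_{\Bot_a}$ uses two arcs out of the root, which is impossible. Therefore
\begin{equation}\label{eq:sides}
\sum_q\partial w(\Top_q)=\sum_q\partial w(\Bot_q)=1-\partial w(o)\le1 .
\end{equation}

Now suppose that $\partial w(s)<0$ for a state $s$ with ranking $(p,q,r)$. By (iii) and (i), both sides of $q$ have excess $1$. By~\eqref{eq:sides}, the root and the four other sides have excess $0$. In particular, those sides have no surplus arc.

Assume that $s$ has move ``lower'', so that it is an entry of $R=\Bot_r$. We have $\partial w(s)<\partial u_R^+(s)$, and $w\le u_R^+$ on the arcs out of $s$. So $w<u_R^+$ on some arc $(s',s)$, where $s'\in\Mid_r$. Since $u_R^+=u^-_{\Top_r}$ and $\Top_r$ has no surplus arc, $w\le u_R^+$ on all arcs out of $s'$. The two vectors agree on the arcs into $s'$. Hence $\partial w(s')>\partial u_R^+(s')\ge0$.

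It follows that $s'$ is not the root, so its ranking is $(p,r,q)$. By (G2), it is an entry of $\Top_p$ or of $\Bot_q$. The first case contradicts (ii), because $\partial w(\Top_p)=0$. In the second case, (ii) and (iii) show that the surplus arc of $\Bot_q$ goes from $s$ to $s'$. This contradicts (G3).

If $s$ has move ``upper'', the same argument applies with top and bottom exchanged, and with $p$ and $r$ exchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adjacent}]
Let $\Sigma=\Top_p\cap\Bot_r$ and $\bar\Sigma=\Bot_p\cap\Top_r$. These are the sets of states with rankings $\sigma$ and $\bar\sigma$. By hypothesis, $u'_e>u_e$ only if the head of $e$ is in $\Sigma$, and $u'_e<u_e$ only if it is in $\bar\Sigma$. By (G4), the tails of these arcs lie outside $\Sigma\cup\bar\Sigma$.

The total increase from $u$ to $u'$ is therefore $\partial u'(\Sigma)-\partial u(\Sigma)\le1$. The total decrease is $\partial u(\bar\Sigma)-\partial u'(\bar\Sigma)\le1$. Suppose both equal $1$, say $u'=u+1_e-1_{e'}$. Then $u'$ ends in $\Sigma$ and $u$ ends in $\bar\Sigma$. Both excesses vanish outside $\Sigma\cup\bar\Sigma$, so $e$ and $e'$ have the same tail. This contradicts (G4). Since $u\ne u'$, exactly one of the two totals equals $1$.
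\end{proof}

\subsection{Choice of the checks}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Identify $a,b,c$ with $0,1,-1\in\F_3$. Then $z$ passes check $j$ exactly when $\langle A_j,z\rangle=0$. Draw the $A_j$ independently and uniformly from the space $\mathbf 1^\perp$ of vectors with coordinate sum $0$.

Let $\mathcal B$ be the set of balanced words. By~\eqref{eq:types}, $|\mathcal B|\ge27^h/(3h+1)^3$. Put $\rho=3^{-k}$, so that $4^{-h}\le\rho<3\cdot4^{-h}$.

A balanced word $z$ is not constant, so it defines a nonzero linear form on $\mathbf 1^\perp$. Two balanced words $z,z'$ define linearly independent forms unless $z'=\pm z+t\mathbf 1$ for some $t\in\F_3$. Thus each event $z\in\mathcal C$ has probability $\rho$, and is independent of the event $z'\in\mathcal C$ for all but at most six words $z'$. For nonnegative weights $\alpha_z$ it follows that
\begin{equation}\label{eq:variance}
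\operatorname{Var}\Bigl(\sum_{z\in\mathcal C}\alpha_z\Bigr)\le6\rho\sum_{z\in\mathcal B}\alpha_z^2 .
\end{equation}
Since $\rho|\mathcal B|\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:size}
\tfrac12\rho|\mathcal B|\le|\mathcal C|\le2\rho|\mathcal B|\le6\,(27/4)^h=6\gamma^{3h}.
\end{equation}

Fix a complete $N$, and let $Q(z,y)$ be the probability that $N$-noise turns $z$ into $y$. Take a pair with $N_{pr}=N_{rp}=K$. A vote for $p$ or $r$ then takes each value with probability at most $1/2$. A balanced word has $2h$ such votes, so $Q(z,y)\le4^{-h}\le\rho$ for $z\in\mathcal B$.

Next, we have
\[
\sum_{z\in\Ob^D}Q(z,y)=\prod_{i\in D}\xi_{y_i},\qquad\text{where}\quad
\xi_q=1+\sum_{q'\ne q}\frac{N_{q'q}-N_{qq'}}{2K}.
\]
Here $\sum_q\xi_q=3$ and $|\xi_q-1|\le1/K$, so $\sum_q\xi_q^2\le3(1+K^{-2})$. As $3h\le K^2$,
\[
\sum_y\Bigl(\sum_{z\in\mathcal B}Q(z,y)\Bigr)^2\le27^h(1+K^{-2})^{3h}\le3\cdot27^h .
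\]
Put $\Phi_N=\sum_y\bigl(\sum_{z\in\mathcal C}Q(z,y)\bigr)^2$. By~\eqref{eq:variance},
\[
\mathbb E\,\Phi_N\le3\rho^227^h+6\rho\sum_{z\in\mathcal B}\sum_yQ(z,y)^2\le9\rho^227^h .
\]
There are at most $(K+1)^6$ complete families. By Markov's inequality, with probability at least $1/2$, all of them satisfy $\Phi_N\le18(K+1)^6\rho^227^h$. Choose the $A_j$ so that this and~\eqref{eq:size} both hold. Then, for every complete $N$,
\[
\cp(Y)=\frac{\Phi_N}{|\mathcal C|^2}\le72\,(K+1)^6(3h+1)^6\,27^{-h}=n^{O(1)}3^{-3h}.\qedhere
\]
\end{proof}

\end{document}
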